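# The Secrecy Capacity of the Multi-Antenna Gaussian Two-Way Wiretap Channel with Correlated Noise Is Uncomputable

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the linear, memoryless two-way wiretap channel with multiple antennas, average power constraints, and Gaussian noise that may be correlated across the three terminals. We prove that no algorithm, given the rational parameters of such a channel, approximates its secrecy sum-capacity to within any fixed number of bits. Nor can an algorithm list upper bounds that come within a fixed distance of it. The result holds for weak and strong secrecy and for arbitrary adaptive encoders. The proof uses correlated noise and an unbounded number of antennas. We construct channels on which a nearly optimal code must produce its cooperative jamming by rotating blocks of received noise, and on which a suitable rotation exists if and only if a given Turing machine halts.

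## I. INTRODUCTION

GAUSSIAN channels are where physical-layer security has its most complete answers. The secrecy capacity of Wyner's wiretap channel [1] is known for any number of antennas, as an optimization of log-determinants over one covariance matrix [2], [3]. Without an eavesdropper, the Gaussian two-way channel splits into two point-to-point channels [4]. One may therefore hope for a similar formula when the two models are combined.

Tekin and Yener [5] introduced the two-way wiretap channel and showed the value of cooperative jamming. He and Yener [6] derived outer bounds, allowing for correlation between the noise of the users and that of the eavesdropper, and proved that adaptation helps. El Gamal *et al.* [7] combined jamming with key exchange. Pierrot and Bloch [8] obtained strong secrecy and added key generation. They noted the difficulty of describing the whole region in closed form and proposed the multi-antenna channel as a next step. Later work has refined the inner bounds [9] and the outer bounds [10].

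Capacity problems are known to be algorithmically unsolvable for channels with memory [11], for network coding [12], and, very recently, for memoryless Gaussian networks [13]. The theorem MIP\* = RE [14], [15] has been used to obtain such results when the communicating parties share entanglement [16]. To our knowledge, no such result was available for a classical linear Gaussian channel with two users and one eavesdropper.

We show that the multi-antenna problem has no computable solution when the noise may be correlated. The proof has three ingredients.

- *Jamming with received noise.* Alice and Bob retransmit rotated blocks of their correlated noise, so that their jamming adds coherently. Feeding correlated sources directly into a channel is an idea of Cover, El Gamal and Salehi [17]. Because Eve overhears part of the same noise, the rotation must satisfy linear constraints, which can encode a nonlocal game.
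- *A matching converse.* We use dependence balance [18] with an auxiliary receiver [10], [19], chosen so that this scheme meets the bound.
- *Rigidity.* Every code that nearly meets the bound, however nonlinear or adaptive, contains an approximate rotation of the required kind. This is the main technical step.

Section II defines the model and states the theorem. Section III constructs the channels and the coding scheme. Section IV proves the converse and the theorem. Section V discusses what remains open. Two longer proofs are placed in the appendices.

## II. PROBLEM STATEMENT

*Notation:* Logarithms are natural. We write $\mathbb H$, $h$, $\mathbb I$ and $\mathbb D$ for entropy, differential entropy, mutual information and divergence. The Euclidean or Frobenius norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and the trace norm is $\|\cdot\|_1$. A block of $n$ vectors of $\mathbb R^k$ is an element of $\mathbb R^k\otimes\mathbb R^n$. A fixed matrix $F$ acts on blocks as $F\otimes I_n$, which we still denote by $F$.

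*Definition 1:* A *Gaussian two-way wiretap channel* has real vector inputs $X_1$ (Alice) and $X_2$ (Bob). Alice, Bob and Eve respectively observe

$$Y_1=G_2X_2+N_1,\qquad Y_2=G_1X_1+N_2,\qquad Z=H_1X_1+H_2X_2+N_e. \tag{1}$$

The vector $(N_1,N_2,N_e)$ is centered Gaussian with a positive definite covariance, and is i.i.d. over time. The inputs satisfy $\frac1n\sum_j\mathbb E|X_{i,j}|^2\leqslant P_i$. The channel is *rational* if the gains, the noise covariance and the powers are rational.

Self-interference is omitted, since each user can subtract it.

*Definition 2:* In a code of length $n$, the users hold independent uniform messages $M_1,M_2$ and independent local randomness. Each input symbol is a function of its sender's message, randomness and past observations. A rate pair is *achievable with strong secrecy* if the probability of error and $\mathbb I(M_1M_2;Z^n)$ tend to zero. For *weak secrecy*, the leakage need only be $o(n)$.

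Let $\bar C_s$ and $C_s$ be the suprema of $R_1+R_2$ under strong and weak secrecy, so that $\bar C_s\leqslant C_s$.

***Theorem 1:*** Fix $\Delta>0$. No algorithm, given a rational Gaussian two-way wiretap channel and a rational $R$, halts whenever $C_s<R-\Delta$ and runs forever whenever $\bar C_s\geqslant R$. Consequently, for either secrecy criterion:

1. no algorithm computes the secrecy sum-capacity of every such channel to within $\Delta$;
2. no algorithm lists, for every such channel, upper bounds on the secrecy sum-capacity whose infimum is within $\Delta$ of it.

This remains true for channels with $G_2=0$, on which Bob can only listen and jam.

*Remark:* The number of antennas is part of the input, and the noise is correlated across terminals. For this class, the theorem excludes every capacity formula that can be evaluated to a prescribed accuracy.

## III. COOPERATIVE JAMMING WITH CORRELATED NOISE

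### A. An Alignment Problem

An *instance* is a triple of rational matrices $(\rho,F,\Gamma)$. Here $\rho$ is a $k\times k$ diagonal matrix with diagonal entries in $[1/5,1/4]$, $F$ is $r\times k$ with $\|F\|\leqslant1/3$, and $\Gamma$ has $k$ rows. A *solution* is an orthogonal matrix $O$ on $\mathbb R^k\otimes\mathbb R^n$, for some $n$, such that

$$O\rho=\rho O,\qquad FO\Gamma=0. \tag{2}$$

The *defect* of the instance is

$$\mu\triangleq\inf_{n}\ \min_{O\text{ orthogonal}}\ \frac1n\left(|O\rho-\rho O|^2+|FO\Gamma|^2\right).$$

***Proposition 1:*** An algorithm maps each Turing machine to an instance that has a solution if the machine halts, and has $\mu>0$ otherwise.

*Proof:* See Appendix A. ∎

### B. Channel Construction

Fix an instance, let $d=k+r$, and define

$$D=\rho(I-\rho^2)^{-1},\qquad S_1=(D+F^TF)^{-1},\qquad S=\operatorname{diag}(S_1,I_r),$$

$$\Sigma=S-\operatorname{diag}\big(2(I+\rho),\,2F(I-\rho)F^T\big),\qquad \Pi=D+\rho D+2F^TF.$$

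Since $S_1\succeq\frac{45}{17}I\succ\frac52I$ and $\|F\|\leqslant 1/3$, we have $\Sigma\succ0$.

Let $A,B\in\mathbb R^k$ be jointly Gaussian and standard, with $\mathbb E(AB^T)=\rho$. Let $E$ be $\frac12\Gamma^T(I-\rho)^{-1}(A-B)$ plus independent standard Gaussian noise. Then

$$\operatorname{Cov}(A+B,E)=0,\qquad \operatorname{Cov}(A-B,E)=\Gamma. \tag{3}$$

For an integer $s\geqslant2$, the *elementary channel* is as follows. Alice sends $X\in\mathbb R^d$ and $U\in\mathbb R^k$, and Bob sends $V\in\mathbb R^k$. Alice observes $A$, Bob observes $(B,Y)$, and Eve observes $(E,Z)$, where

$$Y=X+N_0,\qquad Z=X+J,\qquad J=\begin{pmatrix}U+V\\F(U-V)\end{pmatrix}+N. \tag{4}$$

Here $N_0\sim\mathcal N(0,s^{-2}I)$, $N\sim\mathcal N(0,\Sigma)$ and $(A,B,E)$ are independent. The average power constraints are

$$\mathbb E\big(|X|^2+U^T\Pi U\big)\leqslant ds+\operatorname{tr}\Pi,\qquad \mathbb E\big(V^T\Pi V\big)\leqslant\operatorname{tr}\Pi. \tag{5}$$

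We set $C_B=\frac d2\log(1+s^3)$ and $C_E=\frac12\log\det(I+sS^{-1})$.

The channel $\mathcal W_s$ consists of $s^2$ independent copies of the elementary channel, with (5) imposed on the average over the copies. Alice and Bob also have one more receive antenna each. There they observe standard jointly Gaussian scalars $K_1$ and $K_2$, independent of all the other noise, with a rational correlation chosen so that

$$s^2C_E+2<\mathbb I(K_1;K_2)<s^2C_E+3. \tag{6}$$

To put (5) in standard form, write $\Pi^{-1}=LL^T$ with $L$ rational and rectangular. This is possible by rational diagonalization and Lagrange's four-square theorem. Let $U$ and $V$ be the images under $L$ of the physical inputs. The least input energy that produces $U$ is then $U^T\Pi U$. Hence $\mathcal W_s$ is a rational channel with $G_2=0$, computable from the instance and $s$.

### C. Achievable Rate

***Proposition 2:*** If the instance has a solution, then $\bar C_s(\mathcal W_s)\geqslant s^2C_B-1$ for every $s\geqslant2$.

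*Proof:* We combine jamming, key generation and a wiretap code.

*Jamming:* Let $O$ solve (2), and divide time into blocks of the corresponding length $n$. The first block is idle. Afterwards, on each copy, the users send $U=OA$ and $V=OB$, where $A$ and $B$ are their observations in the previous block.

Since $O$ is orthogonal and commutes with $\rho$, the pair $(U,V)$ has the law of $(A,B)$. Thus each user spends power $\operatorname{tr}\Pi$, and $J$ is i.i.d. $\mathcal N(0,S)$. By (2) and (3), $J$ is independent of Eve's entire sequence $E$. The input $X$ therefore sees a memoryless Gaussian wiretap channel. With $X\sim\mathcal N(0,sI)$ on every copy, the mutual informations to Bob and Eve are $s^2C_B$ and $s^2C_E$, and $C_B>C_E$.

*Key generation:* One-way public communication at rate $R_p$ yields a strongly secret key at any rate below
$$\tfrac12\log\big(e^{-2R_p}+(1-e^{-2R_p})e^{2\mathbb I(K_1;K_2)}\big),$$
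see [20]. For $R_p=1/2$, this exceeds $s^2C_E+1$ by (6). Alice sends the public message with an ordinary channel code in a reserved fraction of the time, at a rate cost of $1/2$.

*Wiretap coding:* The remaining time carries a resolvability-based code [8], [21]. It has a secret message and a uniform auxiliary message, both decoded by Bob. Its total rate is arbitrarily close to $s^2C_B$, and its auxiliary rate is slightly above $s^2C_E$.

As auxiliary message, Alice uses a second message encrypted by a one-time pad with the key of the previous round. The ciphertext is uniform and independent of the first message, the key and the public message. The wiretap code thus protects the first message. Given the first message, the leakage about the second is at most the key's entropy deficit given the public message, which vanishes. The cost of the first round is negligible over many rounds. ∎

## IV. CONVERSE

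***Proposition 3:*** If $\mu>0$, then $s^2C_B-C_s(\mathcal W_s)\to\infty$ as $s\to\infty$.

To prove this, we assume that $s^2C_B-C_s(\mathcal W_s)\leqslant c_0$ for infinitely many $s$, and we show that $\mu=0$. All terms $o(\cdot)$ refer to $s\to\infty$ along these values.

### A. Reduction to the Elementary Channel

Since $G_2=0$, only Alice's message $M$ can have a positive rate. For each $s$, choose a code of some length $n'$ and rate at least $s^2C_B-c_0-1$, whose leakage and Fano term are at most $n'$. We regard it as a code of length $n=s^2n'$ for the elementary channel. From now on, variables without a time index denote blocks of length $n$.

A pair with a log-concave density can be generated locally from a common discrete variable whose entropy exceeds its mutual information by at most 24 bits [22]. We may therefore replace the extra antennas by a common key $K$ with $\mathbb H(K)\leqslant nC_E+o(n)$.

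Let $Q=(M,K)$. Let $\mathsf A$ consist of $Q$, $A$ and Alice's local randomness. Let $\mathsf B_j$ consist of $K$, $B$, $Y^{j-1}$ and Bob's local randomness, and put $\mathsf B=\mathsf B_{n+1}$. Then $(X,U)$ is a function of $\mathsf A$, and $V_j$ is a function of $\mathsf B_j$. We have

$$\mathbb H(M)\geqslant nC_B-(c_0+1)\frac n{s^2},\qquad \mathbb H(M|\mathsf B)\leqslant\frac n{s^2},\qquad \mathbb I(M;ZE)\leqslant\frac n{s^2}. \tag{7}$$

Let $h_J$ and $h_0$ be the entropies of $\mathcal N(0,S)$ and $\mathcal N(0,s^{-2}I_d)$. Since $C_B-C_E=h_J-h_0+o(1)$,

$$\mathbb H(M)-\mathbb H(K)\geqslant n(h_J-h_0)-o(n). \tag{8}$$

For large $s$, split Eve's noise into independent parts $N=\bar N+N'$ with $\bar N_j\sim\mathcal N(0,s^{-1}I)$. Put $\bar Y=X+\bar N$ and $J'=J-\bar N$, so that $Z=\bar Y+J'$. With $\bar h=h(\bar N_j)$,

$$h(\bar N_j|N_j)=\bar h+o(1),\qquad h(Y_j-\bar Y_j)=\bar h+o(1). \tag{9}$$

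*No spare power:* By (7), $\mathbb I(X;Y)\geqslant\mathbb I(M;Y|KB)\geqslant nC_B-(c_0+2)n/s^2$. The Gaussian capacity formula gives $\mathbb E|X|^2\geqslant nds-o(n)$. Hence

$$\frac1n\sum_j\mathbb E\big(U_j^T\Pi U_j+V_j^T\Pi V_j\big)\leqslant2\operatorname{tr}\Pi+o(1). \tag{10}$$

*No spare communication:* By (5) and (9), $\mathbb I(\mathsf A;Y\bar Y)\leqslant nC_B+o(n)$. This quantity is at least $\mathbb I(M;Y|KB)+\mathbb I(\mathsf A;Y\bar Y|QB)$, so $\mathbb I(\mathsf A;Y\bar Y|QB)=o(n)$.

Let $Q^+=(Q,Y,\bar Y)$, so that $Q^+-A-B$ is a Markov chain. Write $A=(A'+A'')/\sqrt2$ with $A',A''$ independent and standard. The channel from $A$ to $B$ is degraded with respect to the channel from $A$ to $A'$. Symmetry and independence then give $2\mathbb I(Q^+;B)\leqslant\mathbb I(Q^+;A)$. It follows that $\mathbb I(Q^+;B)\leqslant\mathbb I(Q^+;A|B)=o(n)$, and therefore

$$\mathbb I(\mathsf A;Y\bar Y|Q)=o(n). \tag{11}$$

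### B. Dependence Balance

Let $\tilde J$ be $J'$ plus a fresh copy of $\bar N$. Since $D^{-1}\succeq S_1$, we can add independent nondegenerate Gaussian noise to the first $k$ coordinates of $\tilde J_j$ to obtain

$$W_j=U_j+V_j+N_{W,j},\qquad N_{W,j}\sim\mathcal N(0,D^{-1}).$$

For a single letter with $(U,V)\sim\mathcal N(0,\Lambda)$, define

$$g(\Lambda)=h(\tilde J|W)+h(W|U)+h(W|V)-h(W|\tilde J)-h(W|UV). \tag{12}$$

The last two terms are constants. Let $\Lambda^*$ and $I^*$ be the covariance and mutual information of one letter of $(A,B)$.

***Lemma 1:*** The function $g$ is concave and upper semicontinuous, and

$$g(\Lambda)\leqslant h_J-I^*+\tfrac12\mathbb E\big(U^T\Pi U+V^T\Pi V\big)-\operatorname{tr}\Pi,$$

with equality only at $\Lambda=\Lambda^*$.

*Proof:* A Gaussian conditional entropy $h(\xi|\xi')$ is the minimum, over $L$ and $\Sigma'\succ0$, of
$$\tfrac12\log\det(2\pi\Sigma')+\tfrac12\mathbb E\,(\xi-L\xi')^T\Sigma'^{-1}(\xi-L\xi').$$
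This expression is affine in $\Lambda$, which proves the first assertion.

For $\Lambda\succ0$, we have $g=h(\tilde J)-\mathbb I(U;V)+\mathbb I(U;V|W)$. At $\Lambda^*$, the precision matrix of $(U,V)$ has off-diagonal block $-D$, and conditioning on $W$ adds $D$. So $\mathbb I(U;V|W)$ and its gradient vanish there. Thus $g(\Lambda^*)=h_J-I^*$ and

$$2\nabla g(\Lambda^*)=\begin{pmatrix}D+2F^TF&D\\D&D+2F^TF\end{pmatrix}+\begin{pmatrix}\rho D&-D\\-D&\rho D\end{pmatrix}=\begin{pmatrix}\Pi&0\\0&\Pi\end{pmatrix}.$$

The stated bound is the tangent plane.

Equality requires the minimizers $(L,\Sigma')$ at $\Lambda^*$ to remain optimal at $\Lambda$. For $h(W|V)$, this says that $U-\rho V$ is uncorrelated with $V$ and has covariance $I-\rho^2$. Hence the diagonal blocks of $\Lambda$ satisfy $\Lambda_U-I=\rho(\Lambda_V-I)\rho$. The term $h(W|U)$ gives the symmetric relation. Together they force $\Lambda_U=\Lambda_V=I$, and then $\Lambda=\Lambda^*$. ∎

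Let $\mathsf F_j=(\bar Y^{j-1},W^{j-1})$ and $\mathsf F=\mathsf F_{n+1}$. Since $W$ is a noisy version of $J'$, (7) and (9) give

$$\begin{aligned}\mathbb H(M)-o(n)\leqslant\mathbb H(Q|Z)&=\mathbb I(Q;\bar Y|Z)+\mathbb H(Q|\bar YJ')\\&\leqslant h(J'|Z)-n\bar h+\mathbb H(Q|\mathsf F)+o(n).\end{aligned} \tag{13}$$

The pair $(J'^{\,j-1},Z^{j-1})$ determines $\bar Y^{j-1}$, so

$$h(J'|Z)\leqslant\sum_jh(J'_j|\mathsf F_j)\leqslant\sum_jh(\tilde J_j|\mathsf F_j). \tag{14}$$

Because $\mathbb H(Q|\mathsf B)=o(n)$, the chain rule gives

$$\mathbb H(Q|\mathsf F)\leqslant\mathbb I(\mathsf A;\mathsf B|\mathsf F)-\mathbb I(A;B|Q^+W)+o(n). \tag{15}$$

We now follow $\mathbb I(\mathsf A;\mathsf B_j|\mathsf F_j)$, which equals $\mathbb H(K)+nI^*$ for $j=1$. Passing from $j$ to $j+1$ has three effects.

- Conditioning on $W_j$ changes it by exactly $h(W_j|\mathsf A\mathsf F_j)+h(W_j|\mathsf B_j\mathsf F_j)-h(W_j|\mathsf F_j)-h(N_{W,j})$.
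- Conditioning on $\bar Y_j$, a function of $\mathsf A$ and fresh noise, does not increase it.
- Giving $Y_j$ to Bob adds at most $h(Y_j-\bar Y_j)-h_0=\bar h-h_0+o(1)$.

Let $\bar\Lambda$ be the time-averaged second-moment matrix of $(U_j,V_j)$. Substitute these increments, (14) and (15) into (13), and use
$$h(\tilde J_j|\mathsf F_j)-h(W_j|\mathsf F_j)=h(\tilde J_j|W_j\mathsf F_j)-h(W_j|\tilde J_j).$$
Gaussian laws maximize conditional entropy for given second moments, and $g$ is concave. Therefore

$$\mathbb H(M)-\mathbb H(K)\leqslant n\big(g(\bar\Lambda)+I^*-h_0\big)-\mathbb I(A;B|Q^+W)+o(n).$$

By (10), the matrices $\bar\Lambda$ are bounded. Comparison with (8), (10) and Lemma 1 yields

$$\bar\Lambda\to\Lambda^*,\qquad \mathbb I(A;B|Q^+W)=o(n). \tag{16}$$

### C. Structure of the Jamming Signals

*Definition 3:* Along our sequence, a block $\xi$ is *$\Sigma_0$-white given $\mathsf H$* if there is a fixed $\Sigma_1\succeq0$, with $\Sigma_0+\Sigma_1\succ0$, such that

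$$\mathbb E\,\mathbb D\big(p_{\xi+G|\mathsf H}\,\big\|\,\mathcal N(0,\Sigma_0+\Sigma_1)^{\otimes n}\big)=o(n).$$

Here $G$ is independent i.i.d. $\mathcal N(0,\Sigma_1)$ noise.

Whiteness is preserved when part of $\mathsf H$ is dropped. If the averaged second moments of $\xi$ tend to $\Sigma_0$, it means that $h(\xi+G|\mathsf H)$ is within $o(n)$ of the Gaussian entropy.

We use the relaxed form of Wyner's common information due to Sula and Gastpar [23]. If $a,b$ are standard jointly Gaussian scalars with correlation $\varrho\geqslant0$, then every auxiliary variable $w$ satisfies

$$\mathbb I(ab;w)\geqslant\frac12\log\frac{1+\varrho}{1-\varrho}-\phi\big(\mathbb I(a;b|w)\big),\qquad \phi(t)=\operatorname{artanh}\sqrt{1-e^{-2t}}.$$

Apply this to the $kn$ coordinate pairs of $(A,B)$. As auxiliary variable, take $(Q^+,W)$ together with the preceding pairs. The left-hand sides add up to $\mathbb I(AB;Q^+W)$, and the arguments of $\phi$ add up to at most $\mathbb I(A;B|Q^+W)$. Since $\phi$ is concave and increasing with $\phi(0)=0$, (11) and (16) give

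$$\mathbb I(AB;W|Q^+)\geqslant\frac n2\log\det\big((I+\rho)(I-\rho)^{-1}\big)-o(n).$$

The main term is $n\mathbb I(UV;W)$ evaluated at $\Lambda^*$. Writing $h^*$ for single-letter entropies at $\Lambda^*$, we get $h(W|Q^+)\geqslant nh^*(W)-o(n)$.

Given $Q^+$, the variables $U-A-B-V$ form a Markov chain, so $\mathbb I(AU;BV|Q^+)=\mathbb I(A;B|Q^+)\leqslant nI^*$. Expanding $\mathbb I(AU;BV|Q^+W)\geqslant0$ yields

$$\begin{aligned}h(W|Q^+AU)+h(W|Q^+BV)&\geqslant n\big(h^*(W)+h^*(W|UV)-I^*\big)-o(n)\\&=n\big(h^*(W|U)+h^*(W|V)\big)-o(n).\end{aligned}$$

By (16), neither term on the left exceeds its Gaussian value by more than $o(n)$. Both are therefore within $o(n)$ of it. That is,

$$\begin{gathered}U-\rho V\text{ is }(I-\rho^2)\text{-white given }(Q^+,B,V),\\ V-\rho U\text{ is }(I-\rho^2)\text{-white given }(Q^+,A,U).\end{gathered} \tag{17}$$

### D. The Eavesdropper's Side Information

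Alice knows her whole message in advance and could try to shape her jamming around it. We exclude this by comparing her signal with Bob's, which is causal.

Put $\hat U=\rho^{-1}\mathbb E(V|Q^+AU)$. Under this conditioning, $B$ has law $\mathcal N(\rho A,I-\rho^2)$ and Bob's local randomness is still independent. Hence $\hat U_j$ is a function of $(A,K,Y^{j-1})$. The divergence from a Gaussian law controls the squared shift of the mean, so (17) gives $\mathbb E|U-\hat U|^2=o(n)$.

Let $\mathsf G_j=(A,E,\mathsf B_j,\bar Y^{j-1})$. It determines $\hat U_j$ and $V_j$. The maximum entropy bound gives

$$\sum_jh(J'_j|J'^{\,j-1}\mathsf G_j)\leqslant h(N')+o(n).$$

On the other hand, $M$ is independent of $\mathsf G_1$ and decodable from $(Y,\mathsf G_1)$, so

$$h(Y\bar YJ'|\mathsf G_1)\geqslant\mathbb H(M)+nh_0+n\bar h+h(N')-o(n).$$

By the chain rule, the second left-hand side minus the first is $\sum_jh(Y_j\bar Y_j|J'^{\,j}\mathsf G_j)$. Using $Z=\bar Y+J'$ and (9), we get

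$$h(Z|E)\geqslant\sum_jh(\bar Y_j|J'^{\,j}\mathsf G_j)\geqslant\mathbb H(M)+nh_0-o(n). \tag{18}$$

Next, (9) and (11) give

$$h(Z|QE)\leqslant h(\bar Y|Q)+h(J'|QE)-h(\bar N|N)\leqslant h(\tilde J|QE)+o(n). \tag{19}$$

Secrecy implies $\mathbb I(Q;Z|E)\leqslant\mathbb H(K)+o(n)$. Together with (8), (18) and (19), this yields $h(\tilde J|QE)\geqslant nh_J-o(n)$. By (16), the conditional law of $\tilde J$ is within divergence $o(n)$ of $\mathcal N(0,S)^{\otimes n}$. In particular,

$$F(U-V)\text{ is }2F(I-\rho)F^T\text{-white given }(Q,E). \tag{20}$$

### E. Rigidity and Proof of the Theorem

***Lemma 2:*** Consider a sequence of tuples $(Q,A,B,E,U,V)$, where $(A,B,E)$ is a block of the noise of Section III-B and is independent of $Q$. Assume that:

- (a) the averaged second moments of $(U,V)$ tend to $\Lambda^*$;
- (b) $\mathbb I(AU;BV|Q)\leqslant\mathbb I(A;B)+o(n)$;
- (c) statement (17) holds with $Q$ in place of $Q^+$;
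- (d) statement (20) holds.

Then $\mu=0$.

*Proof:* See Appendix B. ∎

*Proof of Proposition 3:* We have established (a), (c) and (d). Condition (b) follows from (11), because $\mathbb I(AU;BV|Q)\leqslant\mathbb I(A;B)+\mathbb I(\mathsf A;Y|QB)$. Hence $\mu=0$. ∎

*Proof of Theorem 1:* Suppose the algorithm exists. Given a Turing machine, form the instance of Proposition 1. For each $s\geqslant2$, compute $\mathcal W_s$ and a rational $R_s\in(s^2C_B-2,\,s^2C_B-1)$. Run the algorithm on all pairs $(\mathcal W_s,R_s)$ in parallel.

If the machine halts, no run halts, by Proposition 2. If it does not halt, some run halts, by Proposition 3. Running the machine alongside therefore decides the halting problem, which is impossible.

A list of upper bounds as in item 2 would provide such an algorithm: halt as soon as a listed bound is below $R$. An approximation as in item 1, increased by a rational constant larger than $\Delta$, would provide such a list for a larger value of $\Delta$. ∎

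## V. CONCLUSION AND PERSPECTIVES

With correlated noise and arbitrarily many antennas, the secrecy capacity of the Gaussian two-way wiretap channel cannot be computed, even to within a constant. On the channels built from halting machines, the scheme of Proposition 2 uses only Gaussian codebooks, linear jamming, key generation and a one-time pad. The obstruction is the number of channel uses over which the jamming must be mixed, which has no computable bound.

Three questions remain open. First, our proof needs correlated noise, and it does not settle the multi-antenna channel with independent noise. Second, it does not apply to a fixed number of antennas, and in particular not to the scalar model of [5], [8]. Third, it does not exclude an approximation whose gap grows linearly with the number of antennas.

## APPENDIX A
## PROOF OF PROPOSITION 1

A nonlocal game consists of finite question and answer sets, a distribution on question pairs, and a winning rule. A synchronous strategy assigns to each question $x$ a family of orthogonal projections $(P_{xa})_a$ on $\mathbb C^n$ that sum to $I$. It answers $(a,b)$ to $(x,y)$ with probability $\frac1n\operatorname{tr}(P_{xa}P_{yb})$.

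We use the following form of MIP\* = RE [14], [15, Theorem 1.1]. An algorithm maps each Turing machine to a game. If the machine halts, some synchronous strategy wins with probability one. Otherwise, every synchronous strategy wins with probability at most $1/2$.

Take the answer set to be $\mathbb Z_q$. Call $\ell=(xa,yb)$ *forbidden* if $(x,y)$ has positive probability and $(a,b)$ loses, or if $x=y$ and $a\neq b$. A strategy is perfect exactly when $P_{xa}P_{yb}=0$ for every forbidden $\ell$. Doubling the dimension makes the projections real.

*Linear conditions on one matrix:* We use block matrices of projections, as in the study of quantum graph isomorphism [24]. Create a group of indices $\{xa:a\in\mathbb Z_q\}$ for each question $x$, and a group $\{\ell1,\ell2,\ell3\}$ for each forbidden $\ell$. Let $m$ be the total number of indices. For an $m\times m$ array $T$ of $n\times n$ blocks, impose:

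1. $T_{u,v}=0$ when $u$ and $v$ lie in different groups;
2. $T_{\ell3,\ell1}=T_{\ell2,\ell2}=0$;
3. $T_{\ell1,\ell1}=T_{x0,xa}$ and $T_{\ell1,\ell2}=T_{y0,yb}$ for $\ell=(xa,yb)$.

Given condition 1, an equality $T_{u,v}=T_{u',v'}$ between blocks of two different groups is equivalent to $(e_u-e_{u'})^TT(e_v+e_{v'})=0$. The system therefore has the form $f_i^TTc_i=0$ for $1\leqslant i\leqslant r$, with integer vectors $f_i,c_i\in\mathbb R^m$.

*The instance:* Let $k=(r+1)m$ and $\rho=\operatorname{diag}(\rho_0I_m,\dots,\rho_rI_m)$, with distinct rationals $\rho_i\in[1/5,1/4]$. Define

$$F(z_0,\dots,z_r)=\varepsilon\big(f_i^T(z_i-z_0)\big)_{i=1}^r,\qquad \Gamma(v,t)=(v,\,v+t_1c_1,\dots,v+t_rc_r),$$

where $\varepsilon>0$ is rational and small enough that $\|F\|\leqslant1/3$. For $O=\operatorname{diag}(O_0,\dots,O_r)$, the only blocks of $FO\Gamma$ that can be nonzero are

$$\varepsilon f_i^T(O_i-O_0)\qquad\text{and}\qquad\varepsilon f_i^TO_ic_i. \tag{21}$$

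*If the machine halts:* Take a perfect real strategy. Put $T_{xa,xb}=P_{x,a+b}$. On the group of $\ell=(xa,yb)$, with $P=P_{xa}$ and $P'=P_{yb}$, put

$$\begin{pmatrix}P&P'&I-P-P'\\I-P&0&P\\0&I-P'&P'\end{pmatrix}.$$

All other blocks are zero. Every block is a projection, and every block row and column sums to $I$. So $T$ is orthogonal, and it satisfies conditions 1–3. By (21), $O=\operatorname{diag}(T,\dots,T)$ is a solution.

*If $\mu=0$:* Take orthogonal matrices $O$ along which the defect tends to zero. Write $\simeq$ for equality up to $o(\sqrt n)$ in Frobenius norm. All matrices below have bounded operator norm.

From $O\rho\simeq\rho O$ we get $O\simeq\operatorname{diag}(O_0,\dots,O_r)$, where the $O_i$ are the diagonal blocks. Thus $T=O_0$ satisfies $TT^T\simeq T^TT\simeq I$. By (21), $f_i^TTc_i\simeq0$, so conditions 1–3 hold approximately.

Put $R_{xa}=T_{x0,xa}T_{x0,xa}^T$. Row $x0$ of $T$ gives $\sum_aR_{xa}\simeq I$. For a forbidden $\ell$, orthogonality of columns $\ell1$ and $\ell2$ gives $T_{x0,xa}^TT_{y0,yb}\simeq0$, and hence $R_{xa}R_{yb}\simeq0$. In particular, $R_{xa}^2\simeq R_{xa}$.

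The symmetric matrix $H_x=\sum_{a=0}^{q-1}aR_{xa}$ then satisfies $p(H_x)\simeq\sum_ap(a)R_{xa}$ for every polynomial $p$. The choice $p(\lambda)=\prod_a(\lambda-a)$ shows that rounding its eigenvalues to $\{0,\dots,q-1\}$ changes it negligibly. Lagrange polynomials show that the spectral projections $P_{xa}$ of the rounded matrix satisfy $P_{xa}\simeq R_{xa}$. These strategies win with probability tending to one, so the machine halts. **QED**

## APPENDIX B
## PROOF OF LEMMA 2

We first show that very noisy observations of $A$ predict $U$ as well as they would if $U$ were a rotation of $A$. We then extract the rotation from a conditional covariance. The use of weak Gaussian observations to control conditional covariances comes from stochastic localization [25].

### A. Tools

We use four known facts. Each occurrence of $G$ denotes fresh standard Gaussian noise.

- **(T1)** Talagrand's inequality [26]: a law at divergence $\delta$ from $\mathcal N(m,\Sigma_0)$ can be coupled to it with mean squared distance at most $2\|\Sigma_0\|\delta$.
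- **(T2)** Regularity [27]: the density $p$ of $\xi+G$ satisfies $|\nabla\log p(z)|\leqslant3|z|+4\mathbb E|\xi|$.
- **(T3)** The I-MMSE relation [28] implies
$$\tfrac\gamma2\operatorname{mmse}(\xi|\mathsf H,\sqrt\gamma\xi+G)\leqslant\mathbb I(\xi;\sqrt\gamma\xi+G|\mathsf H)\leqslant\tfrac\gamma2\operatorname{mmse}(\xi|\mathsf H).$$
- **(T4)** The filtering identity [29]: if $\xi,\xi'$ are square-integrable and $\mathsf H_t=(\mathsf H,\sqrt t\xi+G)$, then
$$\operatorname{mmse}(\xi'|\mathsf H_a)-\operatorname{mmse}(\xi'|\mathsf H_b)=\int_a^b\mathbb E|\operatorname{Cov}(\xi',\xi|\mathsf H_t)|^2\,dt.$$

Fix an even integer $l\geqslant2$ and let $\theta=16^{-l}$. Constants $c$ depend only on the instance, whereas terms $o(n)$ may depend on $l$. All traces are taken over $\mathbb R^k\otimes\mathbb R^n$.

Suppose that $\xi$ is $\Sigma_0$-white given $\mathsf H$, and that $\mathbb I(\xi;\mathsf S|\mathsf H)\leqslant\eta n$, with $\eta$ at most a constant. Conditioning also on $\mathsf S$ raises the divergence in Definition 3 by at most $\eta n$. Then (T1) and the inequality $\|zz^T-z'z'^T\|_1\leqslant|z-z'|(|z|+|z'|)$ give

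$$\begin{gathered}\mathbb E|\mathbb E(\xi|\mathsf H\mathsf S)|^2\leqslant c\eta n+o(n),\\ \mathbb E\|\mathbb E(\xi\xi^T|\mathsf H\mathsf S)-\Sigma_0\|_1\leqslant c\sqrt\eta\,n+o(n).\end{gathered} \tag{22}$$

Let $\mathsf S$ be generated from $(A,U)$ and fresh noise, with $\mathbb I(AU;\mathsf S)\leqslant\eta n$. We claim that

$$\begin{gathered}\mathbb E|\mathbb E(U|Q\mathsf S)|^2\leqslant c\eta n+o(n),\\ \mathbb E\|\operatorname{Cov}(U|Q\mathsf S)-I\|_1\leqslant c\sqrt\eta\,n+o(n).\end{gathered} \tag{23}$$

The first bound follows from (c), (22) and the identity $(I-\rho^2)U=(U-\rho V)+\rho(V-\rho U)$.

For the second, let $M_U$ and $M_V$ be the second-moment matrices of $U$ and $V$ given $(Q,\mathsf S)$. By (c) and (22), we have $M_U-I=\rho(M_V-I)\rho$ and $M_V-I=\rho(M_U-I)\rho$, up to errors of expected trace norm $c\sqrt\eta\,n+o(n)$. Since $\|\rho\|<1$, the claim follows.

### B. Weak Observations of $A$ Predict $U$

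Define a Markov chain $\zeta_i=(Q,A^{(i)},U^{(i)})$, $0\leqslant i\leqslant l$, starting from $\zeta_0=(Q,A,U)$. It alternately samples from the law of $(B,V)$ given $(Q,A,U)$ and from the law of $(A,U)$ given $(Q,B,V)$.

By (c), $\mathbb E(U^{(i)}|\zeta_{i+1})$ equals $\rho U^{(i+1)}$ up to mean squared error $o(n)$. Iterating and using (a), we get

$$\operatorname{mmse}(U|\zeta_l)=\mathbb E|U|^2-\operatorname{tr}\rho^{2l}+o(n). \tag{24}$$

By (b), both $\mathbb I(U;BV|AQ)$ and $\mathbb I(V;AU|BQ)$ are $o(n)$. This has two consequences. First, $\mathbb I(\zeta_0;U^{(l)}|A^{(l)}Q)=o(n)$. Second, the law of $A^{(i+1)}$ given $\zeta_i$ is within expected divergence $o(n)$ of $\mathcal N(\rho A^{(i)},I-\rho^2)$. Put

$$\Theta=\rho^{2l}(I-\rho^{2l})^{-1},\qquad P=\Theta^{1/2}A+G,\qquad P'=(I-\rho^{2l})^{-1/2}A^{(l)}.$$

By the chain rule, the law of $P'$ given $\zeta_0$ is within expected divergence $o(n)$ of that of $P$.

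Fix $\gamma>0$ and let $U_\gamma=\sqrt\gamma U+G$. If $p$ is the density of $(U_\gamma,P)$ given $Q$, then
$$h(U_\gamma P'|Q)=-\mathbb E\log p(U_\gamma,P'|Q)-o(n).$$
By (T1), we may couple $P$ and $P'$, given $\zeta_0$, so that $\mathbb E|P-P'|^2=o(n)$. Then (T2) gives $h(U_\gamma P'|Q)=h(U_\gamma P|Q)+o(n)$. Since $P$ and $P'$ have the same law given $Q$,

$$h(U_\gamma|PQ)=h(U_\gamma|P'Q)+o(n)=h(U_\gamma|\zeta_l)+o(n).$$

Both sides of (T3), together with (24), now yield

$$\mathbb E|\mathbb E(U|Q\,U_\gamma P)|^2\geqslant\operatorname{tr}\rho^{2l}-o(n)\geqslant\operatorname{tr}\Theta-c\theta^2n-o(n). \tag{25}$$

The left-hand side increases with $\gamma$. So (25) holds uniformly on the interval $[\gamma_0,\theta^2]$, where $\gamma_0=\theta^2\exp(-\theta^{-4})$. We also record that $25^{-l}I\preceq\Theta\preceq2\theta I$.

### C. Extracting a Rotation

For $t\in[0,1]$, let $P_t=(t\Theta)^{1/2}A+G$. Let $\Sigma_U$, $\Sigma_A$ and $\Sigma_{UA}$ be the covariances and cross-covariance of $U$ and $A$ given $(Q,U_\gamma,P_t)$. Put $\kappa_t=\operatorname{Cov}(A|P_t)=(I+t\Theta)^{-1}$.

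The matrix $\kappa_t-\mathbb E\Sigma_A$ is positive semidefinite. Its trace $\delta(t)$ is the mean squared change in the estimate of $A$ caused by $(Q,U_\gamma)$. By (T1),
$$\delta(t)\leqslant2\mathbb I(A;U_\gamma|P_tQ)\leqslant\gamma\mathbb E|U|^2.$$
Expanding the square and using (T4) gives

$$\mathbb E|(\Sigma_A-\kappa_t)\Theta^{1/2}|^2=\delta'(t)+2\operatorname{tr}\big((\kappa_t-\mathbb E\Sigma_A)\Theta\kappa_t\big)\leqslant\delta'(t)+2\delta(t).$$

From now on, $t$ is uniform on $[0,1]$, independent of everything else, and included in expectations. Since $\Theta\succeq\theta^2I$, integration gives

$$\mathbb E|\Sigma_A-\kappa_t|^2\leqslant c\gamma n/\theta^2.$$

By (T4), $\int_{\gamma_0}^{\theta^2}\mathbb E|\Sigma_U|^2\,d\gamma\leqslant\mathbb E|U|^2$. As $\log(\theta^2/\gamma_0)=\theta^{-4}$, we can choose $\gamma$ in this interval with $\gamma\,\mathbb E|\Sigma_U|^2\leqslant c\theta^4n$. By the Cauchy–Schwarz inequality,

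$$\mathbb E\big(|\Sigma_U|\,|\Sigma_A-\kappa_t|\big)\leqslant c\theta n. \tag{26}$$

The side information $\mathsf S=(t,U_\gamma,P_t)$ satisfies $\mathbb I(AU;\mathsf S)\leqslant c\theta n$. Hence (22) and (23) apply with $\eta=c\theta$.

Let $\tilde\Sigma=\kappa_t^{-1/2}\Sigma_A\kappa_t^{-1/2}$. Since the joint covariance is positive semidefinite, there is a matrix $\Omega$, a function of $(Q,\mathsf S)$, such that

$$\Sigma_{UA}=\Sigma_U^{1/2}\,\Omega\,\tilde\Sigma^{1/2}\kappa_t^{1/2},\qquad\|\Omega\|\leqslant1.$$

The scalar inequality $(\sqrt\lambda-1)^2\leqslant|\lambda-1|$ gives

$$|\Sigma_U^{1/2}\Omega(\tilde\Sigma^{1/2}-I)|^2\leqslant|\Sigma_U|\,|\tilde\Sigma-I|,\qquad|\Sigma_U^{1/2}-I|^2\leqslant\|\Sigma_U-I\|_1.$$

With (23), (26) and $\|\kappa_t-I\|\leqslant2\theta$, we obtain

$$\mathbb E|\Sigma_{UA}-\Omega|^2\leqslant c\sqrt\theta\,n+o(n). \tag{27}$$

By (23), applied to $U_\gamma$ alone, $\mathbb E|\mathbb E(U|QU_\gamma)|^2\leqslant c\theta^2n+o(n)$. Hence (25) and (T4) give

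$$\mathbb E|\Sigma_{UA}\Theta^{1/2}|^2\geqslant\operatorname{tr}\Theta-c\theta^2n-o(n).$$

By (27), it follows that $\mathbb E\operatorname{tr}\big(\Theta(I-\Omega^T\Omega)\big)\leqslant c\theta^{5/4}n+o(n)$. Since $\theta^{5/4}=32^{-l}$ and $\Theta\succeq25^{-l}I$,

$$\mathbb E\operatorname{tr}(I-\Omega^T\Omega)\leqslant c(25/32)^ln+o(n).$$

Write $\approx$ for equality up to $\epsilon_ln+o(n)$, where $\epsilon_l\to0$ as $l\to\infty$. Let $O$ be an orthogonal polar factor of $\Omega$. Then $|O-\Omega|^2\leqslant\operatorname{tr}(I-\Omega^T\Omega)$, so $\mathbb E|\Sigma_{UA}-O|^2\approx0$. The conditional means of $U$ and $A$ are negligible by (22) and (23). Thus $\mathbb E\langle U,OA\rangle\approx kn$, that is,

$$\mathbb E|U-OA|^2\approx0. \tag{28}$$

### D. The Rotation Solves the Instance

We apply (22) to three blocks in turn:

- $A-\rho B$, which is white given $(Q,B,V)$ by (b);
- $V-\rho U$, which is white given $(Q,A,U)$ by (c);
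- $(A,B,E)$, which is white given $Q$.

Since $O$ is a function of $(Q,\mathsf S)$, these and (28) give

$$\mathbb E\langle V,OB\rangle\approx\mathbb E\langle V,O\rho^{-1}A\rangle\approx\mathbb E\langle\rho U,O\rho^{-1}A\rangle\approx\mathbb E\operatorname{tr}(O^T\rho O\rho^{-1}).$$

The first expression equals $kn-\frac12\mathbb E|V-OB|^2+o(n)$. For the last, let $\rho_i$ now denote the diagonal entries of $\rho\otimes I_n$. The matrix $(O_{ij}^2)$ is doubly stochastic, so

$$\operatorname{tr}(O^T\rho O\rho^{-1})=kn+\sum_{i,j}O_{ij}^2\left(\frac{\rho_i}{\rho_j}-1-\log\frac{\rho_i}{\rho_j}\right)\geqslant kn+|O\rho-\rho O|^2.$$

Therefore $\mathbb E|V-OB|^2\approx0$ and $\mathbb E|O\rho-\rho O|^2\approx0$.

Finally, (d), (22) and (3) give

$$0\approx\mathbb E\langle F(U-V),FO\Gamma E\rangle\approx\mathbb E\langle FO(A-B),FO\Gamma E\rangle\approx\mathbb E|FO\Gamma|^2.$$

Every realization of $O$ satisfies $|O\rho-\rho O|^2+|FO\Gamma|^2\geqslant\mu n$. Passing to the limit along the sequence, and then letting $l\to\infty$, gives $\mu=0$. **QED**
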